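\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Kick-and-Reset: A Sharp Density Criterion for Avoiding Keep-Out Zones under Isotropic Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Successive convexification methods that keep their iterates feasible need a collision-free trajectory to start from. We ask how dense the keep-out zones may be before such a trajectory can no longer be guaranteed. The dynamics are assumed to be linear and identical along every axis. The zones are arbitrary open sets, and the density of a zone is the largest fraction that it covers of a ball of fixed radius. We prove three results. i) In the absence of other constraints, a collision-free trajectory exists whenever the densities in every nonempty family of constraints sum to less than the rank of that family. We bound its distance from any initial guess and give a determinant lower bound for the volume of the collision-free set. In no dimension can the rank be replaced by a larger multiple of it. ii) If the criterion holds for a uniform neighborhood of the zones, a randomized algorithm finds such a trajectory from every starting point, using only collision checks and unconstrained convex quadratic subproblems. iii) For fleets of double integrators whose densities sum to less than one per vehicle and control interval, the algorithm also preserves position, speed and thrust constraints, provided that the nominal trajectory has explicit margins and is clear near its endpoints. The margins do not depend on the horizon, and the expected number of subproblems is at most linear in it.
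\end{abstract}

\section{Introduction} \label{sec:intro}

Collision avoidance makes trajectory optimization non-convex, and a common remedy is to solve a sequence of convex approximations, see e.g.~\cite{augugliaro,schulman}. When the keep-out zones are convex, the approximations can be placed inside the feasible set~\cite{mao2017,liu,fast}. Every iterate is then safe to fly, but the first one has to come from somewhere else. Penalty methods such as~\cite{schulman,lipp} accept an infeasible guess, although they may also stop at one.

Mao and A\c{c}{\i}kme\c{s}e address this difficulty in the \texttt{SCvx-fast} algorithm~\cite{fast}. They cover intersecting zones by ellipsoids, linearize the violated constraints and project, and their Theorem~3.1 states that the result is feasible. That statement needs further hypotheses. Take the scalar dynamics $x_2=x_1+10$ and the constraints $(x_i+1)(x_i-2)\ge0$ and $(x_i-8)(x_i-11)\ge0$. Linearizing the violated constraints at $(0,10)$ gives $x_1\le-2$ and $x_2\ge12$. These are incompatible with the dynamics, even though $(2,12)$ is feasible. The obstruction is that the dynamics make different constraints compete for the same degrees of freedom. This raises the question studied here: how much obstruction can a given number of degrees of freedom always absorb?

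Several lines of work give partial answers. Karaman and Frazzoli~\cite{karaman} find a critical speed for flight through a random forest, under a statistical model of the obstacles. The plank theorems of Bang~\cite{bang} and Ball~\cite{ball} hold in the worst case, but they impose one budget on all constraints together. The local lemma~\cite{erdos,shearer} and its algorithmic form~\cite{moser} use local budgets. They lose a constant factor on banded problems, and they are no better than a union bound when all constraints share parameters.

We show that, for linear dynamics acting identically along each axis, the answer is one unit of density per vector-valued degree of freedom. No convexity, smoothness, disjointness or sparsity is needed. For example, with $m$ vector parameters and constraints in general position, densities below one may have any sum less than $m$, whereas a union bound requires a sum less than $1$.

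The proofs combine several known ideas. Extremizing a subharmonic function is the method behind the complex plank theorems of Ortega-Moreno~\cite{ortega} and Glazyrin, Karasev and Polyanskii~\cite{gkp}, and harmonic potentials are classical in path planning~\cite{connolly}. Our choice of metric is a regularized form of the scaling of Barthe~\cite{barthe} and Forster~\cite{forster}. The volume estimate uses the contact set method of Alexandrov, Bakelman and Pucci~\cite[Ch.~9]{gt}. Random displacement of colliding particles is known in physics as random organization~\cite{corte}. To our knowledge, the following contributions are new:
\begin{itemize}
\item A criterion comparing density with rank that guarantees a nearby collision-free trajectory under isotropic linear dynamics, with a volume bound and the best possible constant (Theorems~\ref{thm:exist} and~\ref{thm:sharp}).
\item An initialization algorithm, \textit{kick-and-reset}, which terminates almost surely from every starting point when the criterion holds for slightly enlarged zones (Theorem~\ref{thm:terminate}).
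\item A guarantee for fleets of double integrators with hard state and control constraints, under a density bound and margins that are independent of the horizon (Theorem~\ref{thm:fleet}).
\end{itemize}

Section~\ref{sec:prob} sets up the problem and Section~\ref{sec:algo} presents the algorithm. Section~\ref{sec:conv} proves feasibility and termination. Section~\ref{sec:ex} treats multi-rotor fleets and sharpness, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation} \label{sec:prob}

Consider one or more vehicles in $\real^d$, $d\ge1$, and a nominal trajectory that satisfies the dynamics and the boundary conditions but may collide. We describe corrections that preserve the dynamics and the boundary conditions by a matrix $y\in\real^{m\times d}$. Its rows $y_1,\dots,y_m$ may be control values or spline coefficients.

\begin{problem}[\textbf{Trajectory repair}] \label{prob:main}
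Given points $z_j\in\real^d$, nonzero vectors $a_j\in\real^m$ and open sets $K_j\subseteq\real^d$, find $y$ such that
\begin{equation} \label{eq:pos}
p_j(y):=z_j+y^Ta_j\notin K_j,\qquad j=1,\dots,M.
\end{equation}
\end{problem}

Here $p_j$ is the position of a vehicle at a sample time, or the relative position of two vehicles, and $K_j$ is the union of the zones that it must avoid. The set $F$ of solutions is closed. The same vector $a_j$ acts on all $d$ columns of $y$, which is what we mean by \emph{isotropic linear dynamics}. Chains of integrators, including the multi-rotor model of~\cite{fast}, have this form. For $d=1$, every linear system does. Bounds on $y$ are added in Section~\ref{sec:hard}.

We measure corrections by $\|y\|_D^2=\tr(y^TDy)$, where the matrix $D\succ0$ is chosen by the user, for example to represent control energy. We write $|\cdot|$ for the Euclidean norm and $B(x,s)$ for the open ball. Fix a length $\ell>0$ and define
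\[
\dens_\ell(K)=\sup_{x\in\real^d}\frac{\vol(K\cap B(x,\ell))}{\vol B(x,\ell)}.
\]
Let $K^h=K+B(0,h)$ for $h>0$, and let $K^0=K$.

\begin{assumption}[\textbf{Density}] \label{as:dens}
For a given $h\ge0$, the numbers $\rho_j>0$ satisfy $\dens_\ell(K_j^h)\le\rho_j$ for all $j$.
\end{assumption}

For $S\subseteq\{1,\dots,M\}$, let $\rk S=\dim\operatorname{span}\{a_j:j\in S\}$. This is the number of positions in $S$ that can be steered independently.

\begin{assumption}[\textbf{Rank}] \label{as:rank}
For every nonempty $S\subseteq\{1,\dots,M\}$,
\[
\sum_{j\in S}\rho_j<\rk S.
\]
\end{assumption}

Neither assumption involves the nominal positions $z_j$. The initial guess may therefore violate every constraint.

\section{The Kick-and-Reset Algorithm} \label{sec:algo}

\subsection{Choosing the Metric}

Assumption~\ref{as:rank} consists of exponentially many inequalities, but one matrix certifies all of them. We call $H\succ0$ a \emph{certificate} if
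\begin{equation} \label{eq:cert}
H\succeq D+\sum_{j=1}^M\frac{\rho_j}{W_j}\,a_ja_j^T,\qquad\text{where } W_j:=a_j^TH^{-1}a_j.
\end{equation}

\begin{lemma}[\textbf{Existence of a certificate}] \label{lem:cert}
For every $D\succ0$, a certificate exists if and only if Assumption~\ref{as:rank} holds. In that case the convex function
\[
\phi(t)=\log\det\Big(D+\sum_je^{t_j}a_ja_j^T\Big)-\sum_j\rho_jt_j
\]
has a minimizer $t\in\real^M$, and $H=D+\sum_je^{t_j}a_ja_j^T$ is a certificate.
\end{lemma}
\begin{proof}
Let $H$ be a certificate. The unit vectors $u_j=H^{-1/2}a_j/\sqrt{W_j}$ satisfy $\sum_j\rho_ju_ju_j^T\prec I$. Thus $\sum_{j\in S}\rho_ju_ju_j^T$ has rank $\rk S$ and all its eigenvalues are less than one. Taking its trace gives Assumption~\ref{as:rank}.

Conversely, choose $\epsilon>0$ with $(1+\epsilon)\sum_{j\in S}\rho_j\le\rk S$ for all $S$. By the Cauchy--Binet formula, the determinant in $\phi$ equals $\sum_J\gamma_J\exp(\sum_{j\in J}t_j)$ with $\gamma_J>0$. Here $J$ ranges over the index sets of linearly independent families, including the empty one. Hence $\phi$ is convex. Scan the indices with $t_j>0$ in decreasing order of $t_j$, and keep each one that increases the rank. The resulting set $J$ satisfies
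\[
\sum_{j\in J}t_j=\int_0^\infty\rk\{j:t_j>s\}\,ds\ge(1+\epsilon)\sum_j\rho_jt_j^+.
\]
Therefore $\phi(t)\ge\epsilon\sum_j\rho_jt_j^++\sum_j\rho_jt_j^-+\min_J\log\gamma_J$, where $t_j^\pm$ are the positive and negative parts. So $\phi$ attains its minimum. At a minimizer $e^{t_j}W_j=\rho_j$, which gives~\eqref{eq:cert} with equality.
\end{proof}

\subsection{Kicks and Resets}

Fix a certificate and put $b_j=H^{-1}a_j/W_j$, so that
\begin{equation} \label{eq:b}
a_j^Tb_j=1,\qquad b_j^THb_j=1/W_j.
\end{equation}
For a unit vector $\xi$, the matrix $h\,b_j\xi^T$ is the correction of least $H$-norm that moves $p_j$ by $h\xi$. A \emph{kick} adds one such correction for every violated constraint, with independent random directions.

A \emph{reset} enforces optional bounds $|y_r|\le L$. It uses a vector $v_r\in\real^m$ such that
\begin{equation} \label{eq:reset}
|a_j^Tv_r|=1\quad\text{for every $j$ with }(a_j)_r\ne0.
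\end{equation}
For splines, $v_r$ translates a short piece of the trajectory. If $L=\infty$, no resets occur and these vectors are not needed. Throughout, $\xi$ is uniform on the unit sphere of $\real^d$, $\eta$ is uniform in the unit ball, and all draws are independent.

\begin{algorithm}[!h]
\caption{Kick-and-Reset} \label{algo}
\begin{algorithmic}[1]
\State \textbf{input} A starting point $y=y^{(0)}$, a certificate $H$, $h>0$, and $L\in(0,\infty]$.
\While{$y\notin F$ or $\max_r|y_r|>L$}
\If{$|y_r|>L$ for some $r$}
\State \textbf{Reset} For the first such $r$, set $y_r\leftarrow0$, and then $y\leftarrow y+\ell\,v_r\eta^T$.
\Else
\State \textbf{Kick} Let $S=\{j:p_j(y)\in K_j\}$. Set $y\leftarrow y+h\sum_{j\in S}b_j\xi_j^T$.
\EndIf
\EndWhile
\State \textbf{return} $y$.
\end{algorithmic}
\end{algorithm}

We call one pass through the loop a \emph{succession}. The increment in a kick solves the convex subproblem
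\[
\min_{x\in\real^{m\times d}}\ \tfrac12\|x\|_H^2-h\sum_{j\in S}a_j^Tx\,\xi_j/W_j,
\]
whose Hessian is the same at every succession. The zones are accessed only through membership tests.

\section{Convergence Analysis} \label{sec:conv}

\subsection{A Screened Potential}

A kick that helps one constraint can harm the others. To compare the two effects, we give each zone the electrostatic potential of its indicator function minus the local average of that function. The algorithm never evaluates this potential.

\begin{lemma}[\textbf{Screened potential}] \label{lem:pot}
Let $f:\real^d\to[0,1]$ be measurable, with average at most $\rho$ on every ball of radius $\ell$. There is a continuous function $V:\real^d\to[0,\ell^2]$ such that, for all $x\in\real^d$ and $s\ge0$:
\begin{enumerate}
\item[(a)] $\E V(x+\ell\eta)\le\rho\ell^2$.
\item[(b)] $\E V(x+s\xi)\le V(x)+\rho s^2$.
\item[(c)] If $f=1$ on $B(x,s)$, then $\E V(x+s\xi)\le V(x)+(\rho-1)s^2$.
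\item[(d)] If $f$ is smooth, then $V$ is smooth and $\Delta V\le2d(\rho-f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu_s$ and $\beta$ be the laws of $s\xi$ and $\ell\eta$, so that $\mu_0$ is the point mass at the origin. Define
\[
g_s(x)=\frac{2}{\vol B(0,1)}\int_{|x|}^su^{1-d}\,du\quad\text{for }|x|<s,
\]
and $g_s(x)=0$ otherwise. This is $2d$ times the Green function of $B(0,s)$ with pole at the center. It satisfies $g_s\ge0$, $\int g_s=s^2$, and $\Delta g_s=2d(\mu_s-\mu_0)$ as distributions. The kernel $G=\E\,g_{\ell|\eta|}$ is therefore nonnegative and compactly supported, with $\int G\le\ell^2$ and $\Delta G=2d(\beta-\mu_0)$.

Put $V=G*f$. This function is continuous, and $0\le V\le\ell^2$. Since $\beta*f\le\rho$, we have $\beta*V=G*(\beta*f)\le\rho\ell^2$, which is (a). For smooth $f$ we have $\Delta V=2d(\beta*f-f)$, which gives (d). Finally,
\[
(\mu_s-\mu_0)*G=\tfrac1{2d}\,\Delta(g_s*G)=g_s*(\beta-\mu_0).
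\]
Both outer expressions are integrable functions. Convolving them with the bounded function $f$ gives, at every $x$,
\[
\E V(x+s\xi)-V(x)=\big(g_s*(\beta*f-f)\big)(x).
\]
This implies (b) and (c).
\end{proof}

Given such a potential $V_j$ for each constraint, we write
\begin{equation} \label{eq:psi}
\Psi(y)=\sum_j\frac{V_j(p_j(y))}{W_j},\qquad R^2=\ell^2\sum_j\frac1{W_j}.
\end{equation}
Thus $0\le\Psi\le R^2$.

\subsection{Global Feasibility}

We first prove that collision-free trajectories exist, and that they occupy a definite share of the parameter space.

\begin{theorem}[\textbf{Density below rank implies feasibility}] \label{thm:exist}
Suppose that Assumption~\ref{as:dens} holds with $h=0$ and that Assumption~\ref{as:rank} holds. Let $H$ be a certificate. Then every point of $\real^{m\times d}$ is within $D$-distance $R$ of $F$. Moreover, for every compact $X\subset\real^{m\times d}$,
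\begin{equation} \label{eq:vol}
\vol(F\cap X_R)\ge\Big(\frac{\det D}{\det H}\Big)^d\vol X,
\end{equation}
where $X_R$ is the set of points within $D$-distance $R$ of $X$.
\end{theorem}
\begin{proof}
Take compact sets $C_j\subset K_j$ and smooth functions $f_j$ with $\mathbf 1_{C_j}\le f_j\le\mathbf 1_{K_j}$. Apply Lemma~\ref{lem:pot} to each $f_j$ and form $\Psi$. For $x\in X$, consider
\[
\min_y\ \Psi(y)+\|y-x\|_D^2.
\]
Minimizers exist, and they satisfy $\|y-x\|_D^2\le\Psi(x)\le R^2$. The set $Y$ of all minimizers, as $x$ ranges over $X$, is thus a compact subset of $X_R$. The first-order condition reads $x=\Gamma(y)$, where $\Gamma(y)=y+\frac12D^{-1}\nabla\Psi(y)$. Hence $X\subseteq\Gamma(Y)$.

Order the entries of $y$ by columns. At $y\in Y$, the second-order condition says that $Q=I_d\otimes D+\frac12\nabla^2\Psi(y)$ is positive semidefinite. Also $\det\Gamma'(y)=\det Q/(\det D)^d$. The $m\times m$ diagonal blocks of $Q$ are
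\[
Q_{ii}=D+\frac12\sum_j\frac{\partial_i^2V_j(p_j(y))}{W_j}\,a_ja_j^T,\qquad i=1,\dots,d.
\]
By isotropy, their average $\bar Q$ involves only the Laplacians of the $V_j$. Lemma~\ref{lem:pot}(d) and~\eqref{eq:cert} give
\begin{equation} \label{eq:avg}
0\preceq\bar Q\preceq H-\sum_j\frac{f_j(p_j(y))}{W_j}\,a_ja_j^T.
\end{equation}
Fischer's inequality and the concavity of $\log\det$ now yield
\[
0\le\det Q\le\prod_{i=1}^d\det Q_{ii}\le(\det\bar Q)^d\le(\det H)^d.
\]
If $p_j(y)\in C_j$ for some $j$, then~\eqref{eq:b} and~\eqref{eq:avg} give $b_j^T\bar Qb_j=0$. In that case $\det\bar Q=0$, and so $\det Q=0$. By the area formula,
\[
\vol X\le\int_Y\det\Gamma'(y)\,dy\le\Big(\frac{\det H}{\det D}\Big)^d\vol\{y\in X_R:p_j(y)\notin C_j\text{ for all }j\}.
\]
Let each $C_j$ increase to $K_j$. The sets on the right have finite volume and decrease to $F\cap X_R$, which proves~\eqref{eq:vol}. The first assertion follows by taking $X$ to be a small ball and letting its radius tend to zero, since $F$ is closed.
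\end{proof}

\begin{remark}
For $d=1$, the factor in~\eqref{eq:vol} interpolates between the independent and the disjoint case. If the $a_j$ form the standard basis and $D=I$, the certificate of Lemma~\ref{lem:cert} gives $\prod_j(1-\rho_j)$. If $m=1$, it gives $1-\sum_j\rho_j$.
\end{remark}

\subsection{Finite Termination}

From now on $h>0$, and $V_j$ is the potential of $f_j=\mathbf 1_{K_j^h}$.

\begin{lemma}[\textbf{Effect of a kick}] \label{lem:kick}
Suppose that Assumption~\ref{as:dens} holds and that $H$ is a certificate. Let $y^+$ result from a kick at $y$ with violated set $S$, and put $\kappa=h^2\sum_{j\in S}b_j^TDb_j$. Then
\[
\E\Psi(y^+)\le\Psi(y)-\kappa,\qquad\E\|y^+\|_D^2=\|y\|_D^2+\kappa,\qquad\kappa\ge\sum_{j\in S}\frac{h^2}{a_j^TD^{-1}a_j}.
\]
\end{lemma}
\begin{proof}
The position $p_i$ moves by $h\sum_{j\in S}(a_i^Tb_j)\xi_j$. Average over the $\xi_j$ with $j\ne i$, one at a time, using Lemma~\ref{lem:pot}(b). If $i\in S$, then $B(p_i(y),h)\subseteq K_i^h$ and $a_i^Tb_i=1$, so part (c) applies to the remaining average over $\xi_i$. This gives
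\[
\E V_i(p_i(y^+))\le V_i(p_i(y))+h^2\rho_i\sum_{j\in S}(a_i^Tb_j)^2-h^2\mathbf 1_{i\in S}.
\]
Divide by $W_i$ and sum over $i$. By~\eqref{eq:cert} and~\eqref{eq:b},
\[
\E\Psi(y^+)-\Psi(y)\le h^2\sum_{j\in S}\Big(b_j^T(H-D)b_j-\frac1{W_j}\Big)=-\kappa.
\]
The second claim holds because the $\xi_j$ are independent unit vectors with mean zero. The third follows from $a_j^Tb_j=1$ and the Cauchy--Schwarz inequality.
\end{proof}

Let $n_j$ be the number of kicks in which $j\in S$.

\begin{theorem}[\textbf{Termination from any starting point}] \label{thm:terminate}
Suppose that Assumption~\ref{as:dens} holds with $h>0$ and that Assumption~\ref{as:rank} holds. For every certificate and every $y^{(0)}$, Algorithm~\ref{algo} with $L=\infty$ stops almost surely at a point $y^*\in F$, and
\[
\sum_j\frac{\E n_j}{a_j^TD^{-1}a_j}\le\frac{R^2}{h^2},\qquad\E y^*=y^{(0)},\qquad\E\|y^*-y^{(0)}\|_D^2\le R^2.
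\]
\end{theorem}
\begin{proof}
By changing the $z_j$ we may assume that $y^{(0)}=0$. Let $\kappa_k$ be the value of $\kappa$ at succession $k$. After termination, keep $y^{(k)}$ constant and put $\kappa_k=0$. Since $\Psi\ge0$, Lemma~\ref{lem:kick} gives $\sum_k\E\kappa_k\le\Psi(0)\le R^2$. The lower bound on $\kappa$ gives the first inequality, and hence termination. The iterates form a martingale with $\E\|y^{(k)}\|_D^2\le R^2$. They therefore converge to $y^*$ in mean square, which gives the other two claims.
\end{proof}

\begin{remark}
The repair has no first-order cost on average. If a cost $J$ satisfies $J(y)\le J(0)+\langle\nabla J(0),y\rangle+\|y\|_D^2$ and $y^{(0)}=0$, then $\E J(y^*)\le J(0)+R^2$.
\end{remark}

\subsection{Hard Bounds} \label{sec:hard}

Actuator limits must hold at every time, so a bound in mean square is not enough. Resets provide the stronger conclusion.

\begin{theorem}[\textbf{Termination with hard bounds}] \label{thm:hard}
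Suppose that Assumption~\ref{as:dens} holds with $h>0$, and let $H$ be a certificate for $D=I$. Suppose that there are vectors $v_r$ satisfying~\eqref{eq:reset}, and let $L<\infty$ satisfy $L^2\ge4\ell^2\max_rv_r^THv_r$. Then Algorithm~\ref{algo} stops almost surely at a point of $F$ with $|y_r|\le L$ for all $r$. If $n_0$ is the number of resets, then
\begin{equation} \label{eq:count}
\frac{h^2}2\sum_{j=1}^M\frac{\E n_j}{|a_j|^2}+\frac{L^2}4\,\E n_0\le\Lambda(y^{(0)}),\qquad\Lambda(y):=\Psi(y)+\tfrac12\|y\|_I^2.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:kick}, a kick lowers $\Lambda$ in expectation by at least $\frac{h^2}{2}\sum_{j\in S}|a_j|^{-2}$. Now let $y^+$ result from a reset of row $r$. We claim that, for every $j$,
\[
\E V_j(p_j(y^+))\le V_j(p_j(y))+\rho_j\ell^2(a_j^Tv_r)^2.
\]
If $(a_j)_r=0$, then setting $y_r$ to zero leaves $p_j$ unchanged, and the claim follows from Lemma~\ref{lem:pot}(b) after conditioning on $|\eta|$. Otherwise, by~\eqref{eq:reset}, $p_j(y^+)$ is uniform in a ball of radius $\ell$. The claim then follows from part (a) and $V_j\ge0$.

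Setting $y_r$ to zero lowers $\|y\|_I^2$ by more than $L^2$. The random shift raises it by at most $\ell^2|v_r|^2$ in expectation. Using~\eqref{eq:cert}, we obtain
\[
\E\Lambda(y^+)-\Lambda(y)\le\ell^2v_r^T(H-I)v_r+\tfrac12\ell^2|v_r|^2-\tfrac12L^2\le-\tfrac14L^2.
\]
Summing over successions and using $\Lambda\ge0$ gives~\eqref{eq:count}. In particular, the number of successions is almost surely finite.
\end{proof}

\section{Applications and Sharpness} \label{sec:ex}

\subsection{Multi-Rotor Fleets}

Consider $\nu$ vehicles in $\real^3$ with the model of~\cite[Sec.~5]{fast}: double integrators with gravity, zero-order hold and time step $\Delta t$. The horizon consists of $n\ge5$ control intervals. Each has $\tau$ steps and duration $T=\tau\Delta t$. At every sample time, each vehicle must avoid an open set, which may depend on the vehicle and on the time, and any two vehicles must be at least $\sigma$ apart. The initial and final states are prescribed. Positions, velocities and controls also obey convex constraints, such as speed limits, thrust limits and thrust cones.

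Fix $h>0$. Let $\rho_{\rm o}>0$ bound $\dens_\ell(K^h)$ for each of the sets $K$ to be avoided, and let $\rho_{\rm s}=((\sigma+h)/\ell)^3$, or $\rho_{\rm s}=0$ if $\nu=1$. Put
\[
\rho=\rho_{\rm o}+\tfrac\nu2\rho_{\rm s},\qquad\delta=1-\rho\tau,\qquad L=5\ell/\delta.
\]
We require $\delta>0$: the densities sum to less than one per vehicle and control interval.

\begin{assumption}[\textbf{Nominal trajectory}] \label{as:nom}
The nominal trajectory satisfies the dynamics and the boundary conditions. Its convex constraints hold after any change of position, velocity and control of norm at most $L$, $2L/T$ and $4L/T^2$, respectively. During $[0,2T]$ and $[(n-2)T,nT]$, each vehicle is more than $L$ from its keep-out sets and at least $\sigma+2L$ from the other vehicles.
\end{assumption}

Between these two end segments, the nominal trajectory may collide arbitrarily. Let $\mathcal B$ be the quadratic B-spline with knots $0,1,2,3$. We correct the position of each vehicle by
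\begin{equation} \label{eq:spline}
e(t)=\sum_{r=1}^{n-2}y_r\,\mathcal B(t/T-r+1),
\end{equation}
with separate coefficients for each vehicle. Both $e$ and $\dot e$ vanish at the endpoints, and $\ddot e$ is constant on each control interval. So the dynamics and the boundary conditions are preserved. If all $|y_r|\le L$, the difference formula for derivatives of splines gives
\begin{equation} \label{eq:margins}
|e|\le L,\qquad|\dot e|\le2L/T,\qquad|\ddot e|\le4L/T^2.
\end{equation}
Call sample $i$ \emph{interior} if $2\tau\le i<(n-2)\tau$. Write $i/\tau=k+\theta$ with $k\in\Z$ and $0\le\theta<1$. For an interior sample, the coefficient vector $\hat a_i\in\real^{n-2}$ of $e(i\Delta t)$ has the entries
\begin{equation} \label{eq:entries}
\tfrac12(1-\theta)^2,\qquad\tfrac12+\theta(1-\theta),\qquad\tfrac12\theta^2
\end{equation}
in positions $k-1,k,k+1$, and zeros elsewhere. The entries are nonnegative and sum to one.

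\begin{lemma}[\textbf{A certificate independent of the horizon}] \label{lem:spline}
Let $\delta>0$. The interior vectors $\hat a_i$, with all densities equal to $\rho$ and $D=I$, have a five-diagonal certificate $\hat H\preceq\delta^{-2}I$.
\end{lemma}
\begin{proof}
Extend~\eqref{eq:entries} to all $i\in\Z$, viewing each $\hat a_i$ as a sequence indexed by $\Z$. Let $\alpha_i(\omega)$ be its Fourier transform, and put $q=\theta(1-\theta)$. Up to a factor of modulus one, $\alpha_i$ has real part $\cos^2(\omega/2)+2q\sin^2(\omega/2)$ and imaginary part $(\theta-\frac12)\sin\omega$. Hence $|\alpha_i|^2=\cos^2(\omega/2)+4q^2\sin^4(\omega/2)$, and
\begin{equation} \label{eq:symbol}
\cos^2(\omega/2)\le|\alpha_i(\omega)|^2\le1.
\end{equation}
Let $\langle\cdot\rangle$ denote the mean over $\omega\in[-\pi,\pi]$, and consider
\[
\Big\langle\log\Big(1+\sum_{i=0}^{\tau-1}e^{t_i}|\alpha_i|^2\Big)\Big\rangle-\rho\sum_{i=0}^{\tau-1}t_i,\qquad t\in\real^\tau.
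\]
Since $\langle\log\cos^2(\omega/2)\rangle=-\log4$, this function is at least $\delta\max_it_i^++\rho\sum_it_i^--\log4$. It therefore has a minimizer $t$. Put $c_i=e^{t_i}$, $c=\sum_{i=0}^{\tau-1}c_i$ and $\lambda(\omega)=1+\sum_{i=0}^{\tau-1}c_i|\alpha_i|^2$. Stationarity gives
\begin{equation} \label{eq:stat}
c_i\big\langle|\alpha_i|^2/\lambda\big\rangle=\rho.
\end{equation}
Summing over $i$ gives $1-\langle1/\lambda\rangle=\rho\tau$. By~\eqref{eq:symbol},
\[
\delta=\langle1/\lambda\rangle\le\Big\langle\frac1{1+c\cos^2(\omega/2)}\Big\rangle=\frac1{\sqrt{1+c}},
\]
and so $\lambda\le1+c\le\delta^{-2}$.

Extend $c_i$ with period $\tau$. The operator $\mathcal H=I+\sum_{i\in\Z}c_i\hat a_i\hat a_i^T$ on square-summable sequences is a convolution with symbol $\lambda$. Thus $I\preceq\mathcal H\preceq\delta^{-2}I$, and~\eqref{eq:stat} says that $\hat a_i^T\mathcal H^{-1}\hat a_i=\rho/c_i$.

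On $\real^{n-2}$, define $\hat H=I+\sum_{i\text{ interior}}c_i\hat a_i\hat a_i^T$. If $\bar u$ is the restriction of a sequence $u$ to $\{1,\dots,n-2\}$, then $\hat a_i^T\bar u=\hat a_i^Tu$ for interior $i$, and hence $\bar u^T\hat H\bar u\le u^T\mathcal Hu$. This shows that $\hat H\preceq\delta^{-2}I$. Taking $u=\mathcal H^{-1}\hat a_i$, it also shows that
\[
\hat W_i:=\hat a_i^T\hat H^{-1}\hat a_i\ge2\hat a_i^T\bar u-\bar u^T\hat H\bar u\ge\rho/c_i.
\]
Therefore $c_i\ge\rho/\hat W_i$, which gives~\eqref{eq:cert}.
\end{proof}

\begin{theorem}[\textbf{Infeasible initialization of a fleet}] \label{thm:fleet}
Suppose that $\rho\tau<1$ and that Assumption~\ref{as:nom} holds. Apply Algorithm~\ref{algo} to the interior samples, with the corrections~\eqref{eq:spline}, $H=I_\nu\otimes\hat H$ and $L=5\ell/\delta$. Let each reset shift the rows of the same vehicle whose indices are within $2$ of the reset row. Start with all rows of vehicle $u$ equal to $\ell\eta_u$. Then the algorithm almost surely returns a trajectory that satisfies the dynamics and the boundary conditions, and that meets the convex, keep-out and separation constraints at every sample time. The expected number of successions is at most
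\[
\nu n\Big(1+\frac{4\ell^2}{\delta^2h^2}\Big).
\]
\end{theorem}
\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_\nu$ be the standard basis of $\real^\nu$. A keep-out constraint has $a_j=\mathbf e_u\otimes\hat a_i$, $\rho_j=\rho_{\rm o}$ and $W_j=\hat W_i$. A separation constraint has $a_j=(\mathbf e_u-\mathbf e_w)\otimes\hat a_i$, $K_j=B(0,\sigma)$, $\rho_j=\rho_{\rm s}$ and $W_j=2\hat W_i$. Since $\sum_{u<w}(\mathbf e_u-\mathbf e_w)(\mathbf e_u-\mathbf e_w)^T\preceq\nu I$, Lemma~\ref{lem:spline} gives
\[
\sum_j\frac{\rho_j}{W_j}a_ja_j^T\preceq I_\nu\otimes\sum_{i\text{ interior}}\frac\rho{\hat W_i}\hat a_i\hat a_i^T\preceq H-I.
\]
So $H$ is a certificate for $D=I$.

Each $v_r$ is the indicator vector of at most five rows. It satisfies~\eqref{eq:reset} because the entries~\eqref{eq:entries} sum to one. Also $4\ell^2v_r^THv_r\le20\ell^2/\delta^2\le L^2$. Theorem~\ref{thm:hard} thus gives termination, with all interior constraints satisfied and all rows bounded by $L$. The remaining constraints follow from~\eqref{eq:margins} and Assumption~\ref{as:nom}.

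Let $\mathbf 1_u$ be the indicator vector of the rows of vehicle $u$. For each $j$ we have $|a_j^T\mathbf 1_u|=1$ for some $u$. Lemma~\ref{lem:pot}(a) therefore gives $\E V_j(p_j(y^{(0)}))\le\rho_j\ell^2\sum_u(a_j^T\mathbf 1_u)^2$, and hence
\[
\E\Lambda(y^{(0)})\le\ell^2\sum_u\mathbf 1_u^TH\mathbf 1_u\le\nu n\ell^2/\delta^2.
\]
As $|a_j|^2\le2$, inequality~\eqref{eq:count} bounds the expected number of kicks by $4\nu n\ell^2/(\delta h)^2$, and that of resets by $4\nu n/25$.
\end{proof}

Each kick requires one five-diagonal linear solve per vehicle and axis. When the zones are unions of convex sets, the output can serve as the feasible starting point for the methods of~\cite{mao2017,liu,fast}.

\begin{remark}
The speed margin has the optimal order. For $\nu=1$, $\rho\le\frac12$ and $\tau=\lfloor1/(2\rho)\rfloor$, it is at most $80\rho\ell/\Delta t$. Conversely, let $w=\rho\ell/3$ and $h\le w/2$. At interior sample $i$, forbid the first coordinate $e_1$ of the correction from lying in $iw/2+(0,w)+\ell\Z$. The enlarged slabs have density at most $3(w+2h)/(2\ell)\le\rho$. If $|\dot e|\le w/(4\Delta t)$, then $e_1(i\Delta t)-iw/2$ decreases by between $w/4$ and $3w/4$ per step, so it eventually enters $(0,w)+\ell\Z$. On a long horizon, a speed margin of $\rho\ell/(12\Delta t)$ is therefore insufficient.
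\end{remark}

\subsection{Sharpness}

Assumption~\ref{as:rank} is not necessary for a particular instance to be feasible. As a general criterion, however, its constant cannot be improved.

\begin{theorem}[\textbf{Optimality of the constant}] \label{thm:sharp}
For every $d\ge1$ and $\epsilon>0$, there is an instance of Problem~\ref{prob:main} with $F=\emptyset$ that satisfies Assumption~\ref{as:dens} for some $\ell$ and $h=0$, and in which
\[
\sum_{j\in S}\rho_j\le(1+\epsilon)\rk S\quad\text{for all }S.
\]
In this instance all $\rho_j\le\epsilon$, and no two vectors $a_j$ are parallel.
\end{theorem}
\begin{proof}
Take $m$ large. For each pair $u<w$, require that the first coordinate of $y_u-y_w$ have distance at least $(1+\epsilon/2)/m$ from $\Z$. Among any $m$ points of $\real/\Z$, two are within distance $1/m$, so $F=\emptyset$. The zones are periodic slabs. For large $\ell$, their density is at most $\rho_j:=2(1+\epsilon)/m$.

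View $S$ as a graph on the rows. A connected component with $k$ vertices contributes $k-1$ to $\rk S$ and has at most $k(k-1)/2\le m(k-1)/2$ edges. Hence $|S|\le\frac m2\rk S$, as required.
\end{proof}

\begin{remark}
Isotropy is also needed for this constant. For general linear outputs, the analogue of~\eqref{eq:cert} is $\sum_j\rho_j\Pi_j\prec I$, where $\Pi_j$ is the orthogonal projection onto the row space of output $j$. The familiar extremal example for the local lemma on a path, cf.~\cite{shearer}, shows that this is insufficient. On $\real^4$, take the outputs $(x_1,x_2)$, $(x_2,x_3)$ and $(x_3,x_4)$. Let $A=\Z+(0,\frac12)$ and $A'=\Z+(0.45,1.05)$, so that $A\cup A'=\real$. The zones $\real\times A'$, $A\times A$ and $A'\times\real$ leave no feasible point. Yet their densities tend to $0.6$, $0.25$ and $0.6$ as $\ell\to\infty$, so $\sum_j\rho_j\Pi_j\preceq0.9\,I$ for large $\ell$.
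\end{remark}

\subsection{Keep-Out Zones on a Network}

The case $d=1$ of Theorem~\ref{thm:exist} already has substantial consequences when the dynamics are conservation laws.

\begin{corollary} \label{cor:flow}
Let $k\ge3$, and orient the edges of a $k$-edge-connected graph. For each edge $j$, let $A_j\subseteq\real/\Z$ be a closed set of measure at least $2/k$. Then there is a real circulation whose value on each edge $j$ lies in $A_j$ modulo one.
\end{corollary}
\begin{proof}
Let $y$ parametrize the circulations, and let $p_j(y)$ be the value on edge $j$. The forbidden sets are open and have density at most $1-2/k$ for $\ell=\frac12$. If deleting a nonempty edge set $S$ leaves $q$ components, then $\rk S=|S|-(q-1)$. If $q\ge2$, edge connectivity gives $|S|\ge kq/2$. So in every case $\rk S>(1-2/k)|S|$, and Theorem~\ref{thm:exist} applies.
\end{proof}

Take $A_j=[\frac12-\frac1k,\frac12+\frac1k]$, and subtract an integer circulation obtained by rounding each value up or down. After scaling, all absolute values lie in $[1,\frac{k+2}{k-2}]$, so the result is a circular $\frac{2k}{k-2}$-flow. For $k=3$ this is the 3-edge-connected case of Seymour's 6-flow theorem~\cite{seymour}, and for $k=6$ it is the 3-flow theorem of Lov\'asz, Thomassen, Wu and Zhang~\cite{ltwz}. Circular flow bounds of this strength, in particular for $k=4s+2$, were recently proved by Jafari~\cite{jafari} and Naserasr~\cite{naserasr}, and we claim no novelty for them. Corollary~\ref{cor:flow} allows arbitrary closed sets in place of arcs.

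\section{Conclusions} \label{sec:conc}

Under isotropic linear dynamics, keep-out zones of any shape can be avoided whenever every family of constraints has total density below its rank, and the constant in this criterion is optimal. When the criterion holds for slightly enlarged zones, random least-norm corrections find a collision-free trajectory from any starting point. For double-integrator fleets with sufficient margins and clear end segments, hard state and control constraints are preserved as well, and the expected number of successions is at most linear in the horizon. For general coefficient vectors, our bound on the number of successions depends on the conditioning of the certificate. It remains open whether this dependence can be removed, and what the right criterion is for nonlinear dynamics.

\end{document}
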